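# Exponential Strong Converses for the Generalized Capacity and for Lossy Transmission over Finite-Dimensional Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized capacity, introduced by Baghali Khanian, measures how many copies of a mixed state can be sent through a quantum channel while keeping their correlations with a reference. Its characterization assumes that the error vanishes. We remove this assumption for unassisted transmission of any finite-dimensional i.i.d. source that is correlated with its reference, over any finite-dimensional memoryless channel. Above the capacity the fidelity decays exponentially. At any fixed error below one, the rate of a code with $n$ channel uses exceeds the capacity by at most $O(\log n/\sqrt n)$. We then extend the strong converse to lossy transmission in the same setting. For any single-copy distortion observable, the probability that a code beats the optimal mean distortion by a fixed amount is exponentially small at any fixed rate. A special case is the exponential strong converse for unassisted quantum rate-distortion coding.

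## I. Introduction and Background

A capacity theorem says that the error cannot vanish above a certain rate. Wolfowitz showed that for classical channels the error in fact tends to one [5], a property called the strong converse. For general quantum channels this was settled only in 2026. Following a result on degradable and antidegradable channels [6], Cheng and Tomamichel [7] and Beigi and Tomamichel [8] proved exponential strong converses for the classical and quantum capacities of all finite-dimensional channels. Kuroiwa [9] proved one for blind compression of mixed states.

These problems are instances of a task defined by Baghali Khanian [1], in which the $A'$ parts of many copies of a mixed state $\rho^{A'R}$ are sent through a noisy channel. The main theorem of [1] gives the capacity of this task for vanishing error. It is determined by the point where a line, whose slope depends on the source, meets the Devetak–Shor trade-off curve [2]. The strong converses of [7, 8] concern the two endpoints of that curve, and that of [9] concerns noiseless channels.

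We prove two results for finite-dimensional systems and unassisted codes.

- Theorem 6 is an exponential strong converse for the capacity of [1], for every non-product source and every channel.
- Theorem 7 is an exponential strong converse for lossy transmission, with any single-copy distortion observable.

Strong converses for lossy tasks were known for classical systems [12] and for entanglement-assisted compression [13]. We know of no earlier one for general unassisted quantum rate-distortion coding [10, 11], even over a noiseless channel. Over noisy channels the optimal distortion is not determined by the Devetak–Shor curve (Remark 10). Our proof therefore uses no capacity formula. It turns a code that succeeds rarely into a code of the same size that does almost as well on average.

Several ingredients have precedents.

- Lemma 11 is an operator form of reverse hypercontractivity, a tool applied to strong converses in [14] and, for product quantum states, in [15]. The comparison of the Stinespring projector with local operators, and the choice of a top eigenvector as channel input, appear in [8]. That work uses polynomial approximation where we use complex interpolation.
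- Lemma 12(ii) is a version of [9, Lemma 5] that needs no perturbation of the source.
- Lemma 13 normalizes a map with the resolvent integral that underlies the decoder of [16]. We combine it with exponential weighting on a sample [18] and the principle that stable algorithms generalize [17].
- Theorem 7 resembles the threshold theorems for parallel repetition [19, 20]. To our recollection, resolvent dilations also occur in the recent work on entangled games.

We now recall the coding theorem of Devetak and Shor. For a channel $\mathcal N:A\to B$, let $\mathcal S_l$ be the set of states

$$\sigma^{B^lTX}=\sum_x p(x)\,\mathcal N^{\otimes l}(\varphi_x^{A^lT})\otimes|x\rangle\langle x|^X,$$

where the $\varphi_x$ are pure and $T,X$ are arbitrary finite systems.

**Theorem 1** ([2], direct part). *Let $\sigma\in\mathcal S_l$ and $R_C,R_Q\ge0$. Suppose that $R_C=0$ or $lR_C<I(B^l:X)_\sigma$, and that $R_Q=0$ or $lR_Q<I(T\rangle B^lX)_\sigma$. Then for every $\epsilon>0$ and all large $n$, there is a code for $\mathcal N^{\otimes n}$ that carries at least $e^{nR_C}$ messages together with half of a maximally entangled state of Schmidt rank at least $e^{nR_Q}$. For each message, with probability at least $1-\epsilon$, the message is decoded correctly and the output passes the projection onto the maximally entangled state.*

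Sec. II defines the two versions of the task and Sec. III states the results. The converse and achievability bounds are proved in Secs. IV and V, and Sec. VI lists what remains open. The appendices prove three lemmas and collect the standard facts (F1)–(F5).

**Notation.** All systems are finite-dimensional and logarithms are natural. Identity maps and operators are often omitted. We write $\Phi^*$ for the adjoint of a channel $\Phi$, and $\mathcal N_n=\mathcal N^{\otimes n}$. The operator, trace and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$. The fidelity is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$, and $I(T\rangle B)=-S(T|B)$.

Bold letters denote words of length $m$, with $p_{\mathbf c}=\prod_ip_{c_i}$ and $\psi_{\mathbf c}=\bigotimes_i\psi_{c_i}$. For a single-copy observable $Y$ we put $\overline Y=\frac1m\sum_iY^{(i)}$, where $Y^{(i)}$ acts on copy $i$. Probabilities such as $\Pr_\xi[\overline Y\le y]$ refer to measuring $\overline Y$ in the state $\xi$. On a $d$-dimensional system, define the self-adjoint unital channels

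$$\mathcal U(Y)=\frac{\operatorname{Tr}Y}{d}\,\mathbb 1,\qquad \mathcal P_\lambda=\frac{\mathrm{id}+\lambda\,\mathcal U}{1+\lambda}\qquad(\lambda\ge0).$$

## II. The transmission task

Alice holds the $A'$ parts of $m$ copies of $\rho^{A'R}$ and may use $\mathcal N$ a total of $n$ times. An $(m,n)$ code consists of channels $\mathcal E:A'^m\to A^n$ and $\mathcal D:B^n\to\hat A^m$. We write $\Lambda=\mathcal D\circ\mathcal N_n\circ\mathcal E$. Alice and Bob share no entanglement and cannot act on $R^m$.

The information that has to be sent is identified by the Koashi–Imoto decomposition.

**Theorem 2** ([3, 4]; see [1, Theorem 2]). *The support of $\rho^{A'}$ decomposes as $\bigoplus_cN_c\otimes Q_c$ in such a way that*

$$\rho^{A'R}=\bigoplus_cp_c\,\mu_c^{N_c}\otimes\omega_c^{Q_cR},\qquad p_c>0,$$

*and every channel on $A'$ that fixes $\rho^{A'R}$ fixes all operators of the form $\bigoplus_c\mu_c\otimes Y_c$.*

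Write $CQ=\bigoplus_cQ_c$ and $\omega^{CQR}=\bigoplus_cp_c\omega_c$, and put

$$S_C=-\sum_cp_c\log p_c,\qquad S_Q=\sum_cp_cS(\omega_c^{Q_c}),\qquad S(CQ)_\omega=S_C+S_Q.$$

The last quantity is positive unless $\rho^{A'R}$ is a product state.

**Definition 3** ([1]). Let $\hat A=A'$. The fidelity of a code is $F=F(\rho^{\otimes m},\Lambda(\rho^{\otimes m}))$. Let $C_G(\rho,n,\epsilon,\mathcal N)$ be the supremum of $mS(CQ)_\omega/n$ over $(m,n)$ codes with $F\ge1-\epsilon$. The generalized capacity is

$$C_G(\rho,\mathcal N)=\inf_{\epsilon>0}\liminf_{n\to\infty}C_G(\rho,n,\epsilon,\mathcal N).$$

**Definition 4** (Lossy transmission). Let $\hat A$ be any system, and let $0\le\Delta\le\mathbb 1$ be an observable on $\hat AR$. Define

$$D_{m,n}=\min_{\mathcal E,\mathcal D}\operatorname{Tr}\big[\overline\Delta\,\Lambda(\rho^{\otimes m})\big],\qquad D(r)=\inf\{D_{m,n}:\ n\ge1,\ m\ge rn\}\quad(r>0).$$

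**Remark 5.** Any observable can be shifted and rescaled to lie between $0$ and $\mathbb 1$. For a pure source, $\Delta=\mathbb 1-\rho$ gives the entanglement-fidelity distortion of [10]. Diagonal $\rho$ and $\Delta$ give the classical distortion measures.

For Definition 3 we may replace $\rho$ by $\omega$, as observed in [1]. Let $\mathcal T:A'\to CQ$ measure $c$ and discard $N_c$, sending inputs outside the support to a fixed state. Let $\mathcal R:CQ\to A'$ measure $c$ and append $\mu_c$. Then $\mathcal T(\rho)=\omega$ and $\mathcal R(\omega)=\rho$. By monotonicity of the fidelity, a code for either source gives a code for the other with at least the same fidelity.

The map $\mathcal Z=\mathcal T\mathcal R$ is the pinching onto the blocks $Q_c$. If a channel $\Phi$ on $CQ$ fixes $\omega$, then $\mathcal R\Phi\mathcal T$ fixes $\rho$, so Theorem 2 gives $\mathcal R\Phi\mathcal T\mathcal R=\mathcal R$. Applying $\mathcal T$, we obtain

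$$\Phi(\omega)=\omega\quad\Longrightarrow\quad\mathcal Z\Phi\mathcal Z=\mathcal Z.\tag{1}$$

We also need an extension of the source. Let $\psi_c$ be a purification of $\omega_c$ on $Q_cT$, where $T=RR'$, and define

$$\Omega=\sum_cp_c\,\psi_c\otimes|c\rangle\langle c|^{C'},\qquad W=\sum_c(\mathbb 1-\psi_c)\otimes|c\rangle\langle c|^{C'}.$$

The projector $W$ detects an error in either the label or the quantum state of one copy.

## III. Main Results

For a non-product source, define

$$r^*=\sup_{l\ge1,\ \sigma\in\mathcal S_l}\ \frac1l\min\left\{\frac{I(B^l:X)_\sigma}{S_C},\ \frac{I(T\rangle B^lX)_\sigma}{S_Q}\right\},$$

where a fraction with zero denominator is omitted. Then $0\le r^*<\infty$, and $r^*(S_Q,S_C)$ is the point where the ray through $(S_Q,S_C)$ leaves the Devetak–Shor region. In its geometric form, the main theorem of [1] states that $C_G(\rho,\mathcal N)=r^*S(CQ)_\omega$. We strengthen it as follows.

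**Theorem 6.** *Let $\rho^{A'R}$ be a non-product state and $\mathcal N:A\to B$ a channel. There is $k>0$, depending only on $\rho$ and $|B|$, such that every $(m,n)$ code with $y=\frac{m-nr^*}{m+n}>0$ satisfies*

$$F\le2\exp\left(-\frac{k\,(m+n)\,y^2}{\log^2(2/y)}\right).\tag{2}$$

*For every fixed $\epsilon\in(0,1)$,*

$$C_G(\rho,n,\epsilon,\mathcal N)\le r^*S(CQ)_\omega+O\!\left(\frac{\log n}{\sqrt n}\right),\qquad\lim_{n\to\infty}C_G(\rho,n,\epsilon,\mathcal N)=r^*S(CQ)_\omega.\tag{3}$$

In general the correction in (3) can be improved by at most its logarithm. For a biased classical bit sent over a noiseless bit channel with $\epsilon>1/2$, the central limit theorem gives an excess rate of order at least $1/\sqrt n$.

**Theorem 7.** *Let $\rho^{A'R}$ be any state, $\mathcal N:A\to B$ any channel, and $0\le\Delta\le\mathbb 1$ any observable on $\hat AR$. There is $k'>0$, depending only on $|A'|$, $|R|$ and $|B|$, such that for all $m,n\ge1$ and $\gamma>0$, the output $\xi=\Lambda(\rho^{\otimes m})$ of every $(m,n)$ code satisfies*

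$$\Pr_\xi\big[\overline\Delta\le D_{m,n}-\gamma\big]\le\exp\left(-k'\gamma^{12}\frac{m^3}{(m+n)^2}\right).\tag{4}$$

**Corollary 8.** *In the setting of Theorem 7, fix $r,\gamma>0$ and let $m=\lceil rn\rceil$. There is $\alpha>0$ such that, for all large $n$:*

1. *every $(m,n)$ code has $\Pr[\overline\Delta\le D(r)-\gamma]\le e^{-\alpha n}$;*
2. *some $(m,n)$ code has $\Pr[\overline\Delta\le D(r)+\gamma]\ge1-e^{-\alpha n}$.*

For the noiseless qubit channel, let $R_Q(D)$ be the unassisted rate-distortion function. This is the infimum of the rates, in qubits per copy, at which mean distortion at most $D$ is asymptotically achievable.

**Corollary 9.** *For every source and distortion observable, and every fixed rate $0<R_Q<R_Q(D)$, the probability $\Pr[\overline\Delta\le D]$ decays exponentially in $m$, uniformly over codes that send $\lfloor mR_Q\rfloor$ qubits.*

**Remark 10.** The threshold $D(r)$ is not determined by the source, the observable and the Devetak–Shor region. Let $\rho$ be a maximally entangled qubit pair and $\Delta=\mathbb 1-\rho$. The qubit erasure channel and the classical binary erasure channel, both with erasure probability $1/2$, have the same region: no quantum rate and half a bit of classical rate [21]. Over the first, uncoded transmission gives $D(1)\le3/8$. Over the second, every output is separable from the reference, so $D(1)\ge1/2$.

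## IV. Converse Proof

We use three lemmas, proved in Appendices A–C. The first reverses the operator Jensen inequality for the logarithm, at the price of weak depolarizing noise.

**Lemma 11.** *Let $\mathcal N:A\to B$ be a channel, $0<\theta<1$ and $\lambda=\pi|B|^2\theta$. For every system $T$ and every $M>0$ on $B^nT$,*

$$\mathcal N_n^*\big(\log\mathcal P_\lambda^{\otimes n}(M)\big)\ \ge\ \frac1\theta\log\mathcal N_n^*(M^\theta)-2\lambda n.$$

The second relates the fidelity of the mixed source to the number of errors in its extension.

**Lemma 12.** *There are a Hermitian operator $H$ on $CQR$ with $\operatorname{Tr}\omega H=0$ and a constant $a_0\ge1$, both depending only on $\omega$, with the following properties.*

*(i) Every channel $\Phi$ on $CQ$ satisfies $\operatorname{Tr}W\Phi(\Omega)\le\operatorname{Tr}H\Phi(\omega)$.*

*(ii) For every $m$, every channel $\Lambda$ on $(CQ)^m$ and $0\le t\le1$,*

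$$F\big(\omega^{\otimes m},\Lambda(\omega^{\otimes m})\big)^4\le e^{a_0t^2m}\operatorname{Tr}\big[\Lambda(\Omega^{\otimes m})\,e^{-2tm\overline W}\big].$$

The third biases the output of a channel towards large values of an operator $\Gamma$. The result is again a channel, and its dependence on $\Gamma$ is controlled independently of the dimensions.

**Lemma 13.** *Let $\Phi$ be a channel and $\Gamma>0$ an operator on its output. Put $G=\Phi^*(\Gamma^{1/2})$ and*

$$\Phi_\Gamma(Y)=\int_0^\infty\Gamma^{1/4}\,\Phi\big((G+u)^{-1}Y(G+u)^{-1}\big)\,\Gamma^{1/4}\,du.$$

*Then $\Phi_\Gamma$ is a channel, and:*

*(i) $\Phi_\Gamma^*(\log\Gamma)\ge2\log\Phi^*(\Gamma^{1/2})$;*

*(ii) if $e^{-s}\Gamma\le\Gamma'\le e^s\Gamma$, then $\|\Phi_\Gamma-\Phi_{\Gamma'}\|_\diamond\le2s$.*

### A. The upper bounds of Theorem 6

In this subsection $a,b,a_1,a_2,a_3$ are positive constants depending only on the source and $|B|$. Fix an $(m,n)$ code for $\omega$ and let $\xi=\Lambda(\Omega^{\otimes m})$. For $0<\gamma\le1/2$ put

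$$f=\Pr_\xi[\overline W\le\gamma],\qquad\varepsilon=e^{-b\gamma^2m},\qquad g=\gamma\log(1/\gamma).$$

We first show that, for suitable $a$ and $b$,

$$f\ge7\varepsilon\quad\Longrightarrow\quad m-nr^*\le a\,g\sqrt{m(m+n)}.\tag{5}$$

Let $J_{\mathbf c}$ be the block $C'^m=\mathbf c$ of the spectral projector $\{\overline W\le\gamma\}$, and let $\xi_{\mathbf c}=\Lambda(\psi_{\mathbf c})$. Thus $f=\sum_{\mathbf c}p_{\mathbf c}\operatorname{Tr}\xi_{\mathbf c}J_{\mathbf c}$. Call $\mathbf c$ typical if $p_{\mathbf c}\le e^{-m(S_C-\gamma)}$. Let $\Pi_{\mathbf c}$ be the spectral projector of $\psi_{\mathbf c}^{T^m}=\xi_{\mathbf c}^{T^m}$ for the interval $(0,e^{-m(S_Q-\gamma)}]$.

By (F3), we can choose $b$ so that the atypical words have total probability at most $\varepsilon$ and $\sum_{\mathbf c}p_{\mathbf c}\operatorname{Tr}\xi_{\mathbf c}(\mathbb 1-\Pi_{\mathbf c})\le\varepsilon$. Put $\tilde J_{\mathbf c}=\Pi_{\mathbf c}J_{\mathbf c}\Pi_{\mathbf c}$. Since $J_{\mathbf c}\le2\tilde J_{\mathbf c}+2(\mathbb 1-\Pi_{\mathbf c})$, the hypothesis of (5) gives

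$$\sum_{\mathbf c\text{ typical}}p_{\mathbf c}\operatorname{Tr}\xi_{\mathbf c}\tilde J_{\mathbf c}\ge\frac{f-3\varepsilon}2\ge2\varepsilon.$$

The set $\mathcal G$ of typical words with $\operatorname{Tr}\xi_{\mathbf c}\tilde J_{\mathbf c}\ge\varepsilon$ therefore has probability at least $\varepsilon$, and so

$$\log|\mathcal G|\ge m(S_C-\gamma-b\gamma^2).\tag{6}$$

Next we bound the size of these tests. Let $L_{\mathbf c}$ project $(CQ)^m$ onto the blocks whose labels differ from $\mathbf c$ in at most $\gamma m$ places. With inverses taken on supports,

$$\tilde J_{\mathbf c}\le L_{\mathbf c},\qquad J_{\mathbf c}\le\sum_{|I|\le\gamma m}\ \bigotimes_{i\notin I}\psi_{c_i},\qquad\Pi_{\mathbf c}\le e^{-m(S_Q-\gamma)}\big(\psi_{\mathbf c}^{T^m}\big)^{-1}.$$

The operator $\operatorname{Tr}_{T^m}\tilde J_{\mathbf c}=\operatorname{Tr}_{T^m}\Pi_{\mathbf c}J_{\mathbf c}$ is monotone in each of its two positive factors, so we may insert the last two bounds. A position outside $I$ then contributes $\operatorname{Tr}_T(\psi_c^T)^{-1}\psi_c=\mathbb 1_{Q_c}$. A position in $I$ contributes at most the constant $\max_c\operatorname{Tr}(\psi_c^T)^{-1}$. Counting subsets and nearby labels with (F3), we get

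$$\big\|\operatorname{Tr}_{T^m}\tilde J_{\mathbf c}\big\|\le e^{-m(S_Q-a_1g)},\qquad\Big\|\sum_{\mathbf c}L_{\mathbf c}\Big\|\le e^{a_1mg}.\tag{7}$$

Pull the tests back through the decoder by defining

$$M_{\mathbf c}=(1-\nu)\mathcal D^*(\tilde J_{\mathbf c})+\nu\mathbb 1,\qquad Y_{\mathbf c}=(1-\nu)\mathcal D^*(L_{\mathbf c})+\nu\mathbb 1.$$

As $\mathcal D^*$ is unital, we can take $\nu>0$ so small that (7) holds for $M_{\mathbf c}$ and $Y_{\mathbf c}$ with $2a_1$ in place of $a_1$. We have $0<M_{\mathbf c}\le Y_{\mathbf c}\le\mathbb 1$.

Let $\theta=\gamma\sqrt{m/(m+n)}$ and $\lambda=\pi|B|^2\theta$. For $\mathbf c\in\mathcal G$, the operator $\mathcal N_n^*(M_{\mathbf c}^\theta)\ge\mathcal N_n^*(M_{\mathbf c})$ has expectation at least $\varepsilon$ in the state $\mathcal E(\psi_{\mathbf c})$. Let $\varphi_{\mathbf c}$ be a top eigenvector of $\mathcal N_n^*(M_{\mathbf c}^\theta)$, and put $\sigma_{\mathbf c}=\mathcal N_n(\varphi_{\mathbf c})$. Then

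$$\begin{aligned}\operatorname{Tr}\sigma_{\mathbf c}\log\mathcal P_\lambda^{\otimes n}(Y_{\mathbf c})&\ge\operatorname{Tr}\sigma_{\mathbf c}\log\mathcal P_\lambda^{\otimes n}(M_{\mathbf c})\\&\ge\theta^{-1}\log\varepsilon-2\lambda n\\&\ge-\ell,\qquad\ell:=(b+2\pi|B|^2)\,\gamma\sqrt{m(m+n)}.\end{aligned}\tag{8}$$

The first line uses (F1) and the second uses Lemma 11.

Let $\sigma=|\mathcal G|^{-1}\sum_{\mathbf c\in\mathcal G}\sigma_{\mathbf c}\otimes|\mathbf c\rangle\langle\mathbf c|^X$, which lies in $\mathcal S_n$. Apply (F2) to each $\sigma_{\mathbf c}$ with the operator $\mathcal P_\lambda^{\otimes n}(M_{\mathbf c})$. Apply it also to $\sigma^{B^nX}$ with the operator $\sum_{\mathbf c\in\mathcal G}\mathcal P_\lambda^{\otimes n}(Y_{\mathbf c})\otimes|\mathbf c\rangle\langle\mathbf c|$. Since $\mathcal P_\lambda$ is unital, (6)–(8) give

$$\begin{aligned}I(T^m\rangle B^nX)_\sigma&\ge m(S_Q-2a_1g)-\ell,\\ I(B^n:X)_\sigma=\log|\mathcal G|-S(X|B^n)_\sigma&\ge m(S_C-\gamma-b\gamma^2-2a_1g)-\ell.\end{aligned}$$

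As $\gamma\le g/\log2$, the definition of $r^*$ now yields (5).

To obtain (2), let $y'=(m-nr^*)/\sqrt{m(m+n)}$, so that $y\le y'<1$. Take $\gamma=a_2y'/\log(2/y')$. For a small enough constant $a_2$, we have $\gamma\le1/2$ and $ag<y'$ for all $y'\in(0,1)$. Then (5) forces $f<7\varepsilon$. Lemma 12(ii), with $t=a_3\gamma$ and $a_3=\min\{1/a_0,b/2\}$, gives

$$F^4\le e^{a_0t^2m}\big(f+e^{-2t\gamma m}\big)\le8e^{-a_3\gamma^2m}.$$

Since $m\,y'^2=(m+n)y^2$ and $y'\ge y$, this proves (2).

If $F\ge1-\epsilon$ and $y>0$, then (2) gives $y/\log(2/y)=O(n^{-1/2})$, and hence $y=O(\log n/\sqrt n)$. The inequality in (3) follows from $m/n=(r^*+y)/(1-y)$. ∎

### B. Proof of Theorem 7

Put $K=\mathbb 1-\Delta$ and $v=1-D_{m,n}$, so that $v$ is the largest mean of $\overline K$ over $(m,n)$ codes. We may assume $v+\gamma\le1$. Fix a code $(\mathcal E,\mathcal D)$ with output $\xi=\Lambda(\rho^{\otimes m})$.

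We will adapt this code to a small random sample of simulated source copies. If $\overline K$ has a heavy upper tail, the adapted code scores well on the sample. Since it depends only weakly on each sampled copy, it also scores well on the other copies, where its mean score is limited by $v$. The parameters $\delta,s,\theta,\theta'\in(0,1)$ are fixed in (15).

*The sample.* Fix a POVM $\{O_x\}_{x=1}^{|R|^2}$ whose elements form a basis of the Hermitian operators on $R$. Then $K=\sum_{x\ge1}K_x\otimes O_x$ with Hermitian $K_x$ and $\|K_x\|\le L$, where $L\ge1$ depends only on $|R|$.

Define a POVM by $E_0=(1-\delta)\mathbb 1$ and $E_x=\delta O_x$ for $x\ge1$. The outcome $0$ means that the copy is not sampled. With $K_0=0$,

$$\sum_{x\ge0}K_x\otimes E_x=\delta K.\tag{9}$$

Define probabilities $q_x$ and states $\rho_x$ on $A'$ by $q_x\rho_x=\operatorname{Tr}_RE_x\rho$. In particular $q_0=1-\delta$ and $\rho_0=\rho^{A'}$. Below, $\mathbb E$ is the expectation over words $\mathbf x$ with distribution $q_{\mathbf x}$.

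*The adapted codes.* Define the positive definite operators

$$M_{\mathbf x}=\bigotimes_ie^{sK_{x_i}},\qquad\Gamma_{\mathbf x}=\mathcal N_n^*\mathcal D^*\big(M_{\mathbf x}^{\theta/2}\big),\qquad G_{\mathbf x}=\mathcal E^*\big(\Gamma_{\mathbf x}^{1/2}\big).$$

Changing one letter of $\mathbf x$ changes each of them by a factor of at most $e^{2sL}\le2$ in the operator order. For $M_{\mathbf x}$ this is immediate, and for the other two it follows from (F1).

Let $d=(|R|^2+1)|A'|$, $\lambda=\pi|B|^2\theta$ and $\lambda'=\pi d^2\theta'$. In the notation of Lemma 13, set

$$\mathcal E_{\mathbf x}=\big(\mathcal E\circ\mathcal P_{2\lambda'}^{\otimes m}\big)_{\Gamma_{\mathbf x}},\qquad\mathcal D_{\mathbf x}=\big(\mathcal D\circ\mathcal P_\lambda^{\otimes n}\big)_{M_{\mathbf x}},\qquad\Lambda_{\mathbf x}=\mathcal D_{\mathbf x}\circ\mathcal N_n\circ\mathcal E_{\mathbf x}.$$

We bound from both sides their score on the sample,

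$$\Sigma=\mathbb E\operatorname{Tr}\big[\Lambda_{\mathbf x}(\rho_{\mathbf x})\log M_{\mathbf x}\big]=s\sum_i\mathbb E\operatorname{Tr}\big[\Lambda_{\mathbf x}(\rho_{\mathbf x})K_{x_i}^{(i)}\big].$$

*Upper bound.* Let $\mathbf x^i$ be $\mathbf x$ with its $i$-th letter set to $0$. Define

$$v_i(\mathbf x)=\operatorname{Tr}\Big[K^{(i)}\,\Lambda_{\mathbf x^i}\Big(\rho^{A_i'R_i}\otimes\bigotimes_{j\ne i}\rho_{x_j}\Big)\Big]\in[0,1].$$

This number does not depend on $x_i$. Lemma 13(ii), applied to the encoder and to the decoder, gives $\|\Lambda_{\mathbf x}-\Lambda_{\mathbf x^i}\|_\diamond\le8sL$. The $i$-th term of $\Sigma$ vanishes unless $x_i\ne0$, which has probability $\delta$. Replacing $\Lambda_{\mathbf x}$ by $\Lambda_{\mathbf x^i}$ in that term and then averaging over $x_i$ with (9), we find

$$\Sigma\le s\delta\sum_i\big(\mathbb Ev_i+8sL^2\big).$$

For a fixed word $\mathbf x$, consider the following code. Alice discards each copy $j$ with $x_j\ne0$, prepares $\rho_{x_j}$ in its place, and applies $\mathcal E_{\mathbf x}$. Bob applies $\mathcal D_{\mathbf x}$. This is a valid $(m,n)$ code, because $\mathbf x$ is part of its description and nobody measures $R^m$.

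Its mean value of $K^{(i)}$ equals $v_i(\mathbf x)$ if $x_i=0$ and is nonnegative otherwise. Hence $\sum_{i:x_i=0}v_i(\mathbf x)\le mv$. Taking expectations gives $(1-\delta)\sum_i\mathbb Ev_i\le mv$. Since $v_i\le1$, we conclude that

$$\Sigma\le s\delta m\,(v+\delta+8sL^2).\tag{10}$$

*Lower bound.* For each $\mathbf x$ we have the operator inequalities

$$\begin{aligned}\Lambda_{\mathbf x}^*(\log M_{\mathbf x})&\ge2\,\mathcal E_{\mathbf x}^*\mathcal N_n^*\Big(\log\mathcal P_\lambda^{\otimes n}\mathcal D^*\big(M_{\mathbf x}^{1/2}\big)\Big)\\&\ge\frac2\theta\,\mathcal E_{\mathbf x}^*(\log\Gamma_{\mathbf x})-4\lambda n\\&\ge\frac4\theta\log\mathcal P_{2\lambda'}^{\otimes m}(G_{\mathbf x})-4\lambda n.\end{aligned}\tag{11}$$

The first and third lines are Lemma 13(i). The second is Lemma 11, combined with the bound $(\mathcal D^*(M_{\mathbf x}^{1/2}))^\theta\ge\mathcal D^*(M_{\mathbf x}^{\theta/2})$ from (F1).

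We use Lemma 11 a second time, now for the source. Let $\zeta=\sum_xq_x|x\rangle\langle x|\otimes\rho_x$, a state in dimension $d$, and let $G=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes G_{\mathbf x}$. Write $G_{\mathbf x,I}$ for the uniform average of $G_{\mathbf x'}$ over words $\mathbf x'$ that agree with $\mathbf x$ outside $I$. Then $G_{\mathbf x,I}\le2^{|I|}G_{\mathbf x}$.

Apply $\mathcal P_{\lambda'}$ to each $d$-dimensional factor of $G$. The result is block diagonal, and its block $\mathbf x$ is

$$(1+\lambda')^{-m}\sum_I\lambda'^{|I|}\,\mathcal U_I(G_{\mathbf x,I})\le\Big(\frac{1+2\lambda'}{1+\lambda'}\Big)^m\mathcal P_{2\lambda'}^{\otimes m}(G_{\mathbf x})\le e^{\lambda'm}\,\mathcal P_{2\lambda'}^{\otimes m}(G_{\mathbf x}),$$

where $\mathcal U_I$ applies $\mathcal U$ to the systems $A_i'$ with $i\in I$. Lemma 11, for the channel with trivial input that prepares $\zeta$, therefore gives

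$$\mathbb E\operatorname{Tr}\rho_{\mathbf x}\log\mathcal P_{2\lambda'}^{\otimes m}(G_{\mathbf x})\ge\frac1{\theta'}\log\mathbb E\operatorname{Tr}\rho_{\mathbf x}G_{\mathbf x}^{\theta'}-3\lambda'm.\tag{12}$$

Put $t=s\theta\theta'/4$ and $\beta=t\delta$. Then

$$\begin{aligned}\mathbb E\operatorname{Tr}\rho_{\mathbf x}G_{\mathbf x}^{\theta'}&\ge\mathbb E\operatorname{Tr}\Lambda(\rho_{\mathbf x})M_{\mathbf x}^{\theta\theta'/4}\\&=\operatorname{Tr}\xi\Big(\sum_xe^{tK_x}\otimes E_x\Big)^{\otimes m}\\&\ge\operatorname{Tr}\xi\,(\mathbb 1+\beta K)^{\otimes m}.\end{aligned}\tag{13}$$

The first line uses (F1) twice. The last uses $e^{tK_x}\ge\mathbb 1+tK_x$ and (9).

*Conclusion.* Combining (10)–(13) and dividing by $s\delta m$,

$$\frac1{\beta m}\log\operatorname{Tr}\xi(\mathbb 1+\beta K)^{\otimes m}\le v+\delta+8sL^2+\frac{4\lambda n}{s\delta m}+\frac{12\lambda'}{s\delta\theta}.\tag{14}$$

We choose

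$$\delta=\frac\gamma8,\qquad s=\frac\gamma{64L^2},\qquad\theta=\frac{s\delta\gamma}{32\pi|B|^2}\cdot\frac m{m+n},\qquad\theta'=\frac{s\delta\gamma\theta}{96\pi d^2}.\tag{15}$$

Each of the last four terms in (14) is then at most $\gamma/8$, and $\beta\le\gamma/2$. Since $0\le K\le\mathbb 1$, we have $\mathbb 1+\beta K\ge(1+\beta)^K$. Markov's inequality and $\log(1+\beta)\ge\beta-\beta^2/2$ give

$$\Pr_\xi[\overline K\ge v+\gamma]\le\exp\Big(m\beta\big(v+\tfrac\gamma2\big)-m(v+\gamma)\log(1+\beta)\Big)\le e^{-m\beta\gamma/4}.$$

By (15), $\beta$ equals $\gamma^{11}m^2/(m+n)^2$ times a positive constant depending only on $|A'|$, $|R|$ and $|B|$. This proves (4). ∎

Corollary 8(1) follows because $D_{m,n}\ge D(r)$ whenever $m\ge rn$. For Corollary 9, note that $D(1/R_Q)>D$. Otherwise, repeating block codes would achieve mean distortion $D$ at rate $R_Q$. Now apply (4) with $n=\lfloor mR_Q\rfloor$ and $\gamma=D(1/R_Q)-D$.

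## V. Achievability Proof

The lower bound needed for the limit in (3) is the direct part of [1]. We include a short argument for completeness. There is nothing to prove if $r^*=0$, so let $0<r<r^*$ and $m=\lfloor rn\rfloor$. For small $\delta>0$, the rates $R_C=r(1+\delta)S_C$ and $R_Q=r(1+\delta)S_Q$ satisfy the hypotheses of Theorem 1 for some $\sigma$.

At most $e^{nR_C}$ words have $p_{\mathbf c}\ge e^{-nR_C}$, and we use these as messages. For each word, the eigenvectors of $\psi_{\mathbf c}^{Q_{\mathbf c}}$ with eigenvalue at least $e^{-nR_Q}$ span a space of dimension at most $e^{nR_Q}$. We embed this space in the quantum input of the code. Alice measures $\mathbf c$ and projects onto that space. By the law of large numbers, the probability that she obtains a message word and that the projection succeeds tends to one. She then applies a unitary $U_{\mathbf c}$ and uses the code, and Bob undoes the unitary and the embedding for the word he decodes.

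Consider the completely positive map that describes correct decoding of $\mathbf c$. Averaging over a Haar-random $U_{\mathbf c}$ makes its Choi operator isotropic, with weight at least $1-\epsilon$ on the maximally entangled state. The averaged map is thus $(1-\epsilon)\,\mathrm{id}$ plus a completely positive map. Hence some $U_{\mathbf c}$ reproduces the projected pure state with squared fidelity at least $1-\epsilon$. As $\epsilon$ is arbitrary, the fidelity for $\Omega^{\otimes m}$, and hence for $\omega^{\otimes m}$, can be made to tend to one. This completes the proof of Theorem 6. ∎

For Corollary 8(2), choose an $(m_0,n_0)$ code with $m_0\ge rn_0$ and mean distortion at most $D(r)+\gamma/2$. Repeat it $\lfloor rn/m_0\rfloor$ times. This takes at most $n$ channel uses and leaves at most $m_0+1$ copies, for which Bob outputs a fixed state. The distortions of the blocks are independent and bounded, so (F3) gives the claim. ∎

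## VI. Discussion

Theorem 6 shows that the capacity found in [1] is the same for every error tolerance below one. Theorem 7 gives a sharp threshold when the source may be distorted. Both remain valid with shared randomness: the probabilities $f$ and $\Pr[\overline\Delta\le D_{m,n}-\gamma]$ are affine in $\Lambda$, and Lemma 12(ii) holds for all channels.

The generalized capacity is itself the endpoint of a distortion curve. Take the source $\omega$ and $\Delta=\frac12\mathbb 1+\eta H$, with $H$ from Lemma 12 and small $\eta>0$. Applying Lemma 12(i) to the channel induced on each copy shows that every code has $\operatorname{Tr}\xi\overline H\ge\operatorname{Tr}\xi\overline W\ge0$, where $\xi=\Lambda(\Omega^{\otimes m})$. By Sec. V, it follows that $D(r)=1/2$ for $r<r^*$.

Now let $r>r^*$, and suppose that a code with $m\ge rn$ has $\operatorname{Tr}\xi\overline H\le\gamma/2$, where $0<\gamma\le1/2$. After enough repetitions, Markov's inequality gives $f\ge1/2\ge7\varepsilon$. Then (5) yields $(r-r^*)/(r+1)\le a\gamma\log(1/\gamma)$. Hence $D(r)>1/2$ for $r>r^*$.

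We have not determined the exact strong converse exponents, and we do not expect the power $12$ in (4) to be optimal. Like $r^*$, the threshold $D(r)$ involves an optimization over all block lengths, and we give no entropic formula for it. The proof of Theorem 7 also does not cover side information at the decoder, since the adapted encoder would then have to act on Bob's system.

## Appendix A: Proof of Lemma 11

Let $V:A\to BE$ be a Stinespring isometry of $\mathcal N$. Put $P=VV^\dagger$, $P^\perp=\mathbb 1-P$ and

$$U_z=P+zP^\perp=\mathbb 1+(z-1)P^\perp.$$

Let $Y\ge0$ act on $B$ and any further systems other than $E$. Since $\mathcal U$ is the average of $|B|^2$ Weyl conjugations, $Y\le|B|^2\mathcal U(Y)$. The operator $\mathcal U(Y)$ acts trivially on $BE$, so $P^\perp YP^\perp\le|B|^2\mathcal U(Y)$. For $|z-1|\le\eta:=\pi\theta$ it follows that

$$U_zYU_z^\dagger\le(1+\eta)Y+(1+\eta^{-1})\eta^2P^\perp YP^\perp\le(1+\eta)\big(Y+\lambda\,\mathcal U(Y)\big)\le e^{2\lambda}\mathcal P_\lambda(Y).$$

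Applying this to the $n$ positions in turn gives

$$U_z^{\otimes n}M\,(U_z^{\otimes n})^\dagger\le G:=e^{2\lambda n}\mathcal P_\lambda^{\otimes n}(M)\qquad\text{for }|z-1|\le\pi\theta.\tag{16}$$

On the strip $0\le\operatorname{Re}w\le1$, define the analytic functions

$$z(w)=\frac{\sin\frac\pi2(w-\theta)}{\sin\frac\pi2(w+\theta)},\qquad\Psi(w)=G^{-w/2}\,U_{z(w)}^{\otimes n}\,M^{w/2}.$$

The denominator of $z$ has no zero in the strip. Its squared modulus exceeds that of the numerator by $\sin(\pi\operatorname{Re}w)\sin(\pi\theta)$. Hence $|z|\le1$, with equality on both boundary lines, and $\Psi$ is bounded.

On the line $\operatorname{Re}w=0$, the operator $\Psi(w)$ is unitary. On the other line,

$$z(1+i\tau)=\frac{1+i\tanh(\pi\tau/2)\tan(\pi\theta/2)}{1-i\tanh(\pi\tau/2)\tan(\pi\theta/2)}$$

has argument in $(-\pi\theta,\pi\theta)$, so (16) gives $\|\Psi(1+i\tau)\|\le1$. By the three-lines theorem, $\|\Psi(\theta)\|\le1$.

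Since $z(\theta)=0$, this says $\|G^{-\theta/2}P^{\otimes n}M^{\theta/2}\|\le1$. With $\Gamma=\mathcal N_n^*(M^\theta)$, it is equivalent to $\|G^{-\theta/2}V^{\otimes n}\Gamma^{1/2}\|\le1$, and thus to $\mathcal N_n^*(G^{-\theta})\le\Gamma^{-1}$. By (F1),

$$-\theta\,\mathcal N_n^*(\log G)\le\log\mathcal N_n^*(G^{-\theta})\le-\log\Gamma.$$

Substituting the definition of $G$ proves the lemma. ∎

## Appendix B: Proof of Lemma 12

(i) We claim that there is a constant $\kappa$ such that

$$\|\Phi-\mathcal Z\|_\diamond\le\kappa\,\|\Phi(\omega)-\omega\|_1\quad\text{for all channels with }\Phi=\mathcal Z\Phi\mathcal Z.\tag{17}$$

Otherwise there are such channels $\Phi_j$ with $d_j:=\|\Phi_j-\mathcal Z\|_\diamond>j\|\Phi_j(\omega)-\omega\|_1$. Along a subsequence, $\mathcal L_j=(\Phi_j-\mathcal Z)/d_j$ converges to a map $\mathcal L=\mathcal Z\mathcal L\mathcal Z$ of norm one with $\mathcal L(\omega)=0$. For $t\ge0$, the map

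$$e^{t\mathcal L_j}\mathcal Z=e^{-t/d_j}\sum_{i\ge0}\frac{(t/d_j)^i}{i!}\,\Phi_j^i\mathcal Z$$

is a channel. Its limit $e^{t\mathcal L}\mathcal Z$ is a channel that fixes $\omega$, so it equals $\mathcal Z$ by (1). Differentiating at $t=0$ gives $\mathcal L=0$, a contradiction.

Now let $\Phi$ be any channel on $CQ$. The pinching is self-adjoint and fixes $W$, $\Omega$ and $\omega$, and $\operatorname{Tr}W\Omega=0$. Applying (17) to $\mathcal Z\Phi\mathcal Z$, we get

$$\operatorname{Tr}W\Phi(\Omega)=\operatorname{Tr}W(\mathcal Z\Phi\mathcal Z-\mathcal Z)(\Omega)\le\kappa\|\Phi(\omega)-\omega\|_1=\max_{H=H^\dagger,\ \|H\|\le\kappa}\operatorname{Tr}H\big(\Phi(\omega)-\omega\big).$$

Both $\Phi$ and $H$ range over compact convex sets, and the traces are affine in each. By the minimax theorem, a single $H$ works for all $\Phi$. Subtracting a multiple of the identity makes $\operatorname{Tr}\omega H=0$.

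(ii) Let $\xi=\Lambda(\Omega^{\otimes m})$ and $Y=e^{-tH}e^{2tW}e^{-tH}$. Then

$$\begin{aligned}F^4&\le\big(\operatorname{Tr}\omega e^{tH}\big)^{2m}\big(\operatorname{Tr}\xi\,(e^{-tH})^{\otimes m}\big)^2\\&\le\big(\operatorname{Tr}\omega e^{tH}\big)^{2m}\operatorname{Tr}\big[\xi\,Y^{\otimes m}\big]\operatorname{Tr}\big[\xi\,e^{-2tm\overline W}\big].\end{aligned}$$

The first line is (F4). The second is the Cauchy–Schwarz inequality for the factorization $e^{-tH}=e^{-tW}\cdot e^{tW}e^{-tH}$.

By Taylor's theorem there is $a\ge1$ such that $\operatorname{Tr}\omega e^{tH}\le1+at^2$ and $Y\le(1+at^2)\mathbb 1+2t(W-H)$ for $0\le t\le1$. Part (i) then gives $\operatorname{Tr}Y\Phi(\Omega)\le1+at^2$ for every single-copy channel $\Phi$. By (F5), $\operatorname{Tr}\xi Y^{\otimes m}\le e^{at^2m}$. The claim follows with $a_0=3a$. ∎

## Appendix C: Proof of Lemma 13

The adjoint of $\Phi_\Gamma$ is

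$$\Phi_\Gamma^*(Y)=\int_0^\infty(G+u)^{-1}\,\Phi^*\big(\Gamma^{1/4}Y\Gamma^{1/4}\big)\,(G+u)^{-1}du.$$

It is completely positive, and it is unital because $\int_0^\infty G(G+u)^{-2}du=\mathbb 1$.

(i) By (F1), $\Phi^*(\Gamma^{1/2}\log\Gamma^{1/2})\ge G\log G$. Inserting this into the integral gives $\Phi_\Gamma^*(\log\Gamma^{1/2})\ge\log G$.

(ii) Join $\Gamma$ to $\Gamma'$ by the path $\Gamma_\tau=\Gamma^{1/2}(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})^\tau\Gamma^{1/2}$, $0\le\tau\le1$. It satisfies $-s\Gamma_\tau\le\dot\Gamma_\tau\le s\Gamma_\tau$, so $\dot\Gamma_\tau=\Gamma_\tau^{1/2}Z_\tau\Gamma_\tau^{1/2}$ with $\|Z_\tau\|\le s$. Differentiating the representation $x^{1/4}=\frac1{\sqrt2\,\pi}\int_0^\infty u^{-3/4}\frac x{x+u}\,du$ gives

$$\frac d{d\tau}\Gamma_\tau^{1/4}=Y_\tau\Gamma_\tau^{1/4},\qquad Y_\tau=\frac1{\sqrt2\,\pi}\int_0^\infty\frac{\Gamma_\tau^{1/2}}{\Gamma_\tau+u}\,Z_\tau\,\frac{u^{1/4}\Gamma_\tau^{1/4}}{\Gamma_\tau+u}\,du.$$

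For $x>0$ we have $\int_0^\infty\frac{x\,du}{(x+u)^2}=1$ and $\int_0^\infty\frac{\sqrt{ux}\,du}{(x+u)^2}=\frac\pi2$. The Cauchy–Schwarz inequality therefore gives $\|Y_\tau\|\le s/(2\sqrt\pi)\le s/3$.

Let $V$ be a Stinespring isometry of $\Phi$, and put

$$O_\tau=\Gamma_\tau^{1/4}V,\qquad G_\tau=O_\tau^\dagger O_\tau,\qquad V_\tau(u)=O_\tau(G_\tau+u)^{-1}.$$

The family $V_\tau(u)$ defines an isometry $V_\tau$ that dilates $\Phi_{\Gamma_\tau}$, with an additional environment $L^2(\mathbb R_+)$ for the variable $u$. From $\dot O_\tau=Y_\tau O_\tau$ we obtain

$$\dot V_\tau(u)=\Big[Y_\tau-O_\tau(G_\tau+u)^{-1}O_\tau^\dagger\,\big(Y_\tau+Y_\tau^\dagger\big)\Big]V_\tau(u).$$

Since $0\le O_\tau(G_\tau+u)^{-1}O_\tau^\dagger\le\mathbb 1$, the bracket has norm at most $s$ for every $u$. Thus $\int_0^\infty\dot V_\tau(u)^\dagger\dot V_\tau(u)\,du\le s^2\mathbb 1$, and integrating over $\tau$ gives $\|V_1-V_0\|\le s$. The two channels therefore differ by at most $2s$ in diamond norm. ∎

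## Appendix D: Miscellaneous facts

**(F1)** [22] The functions $\log x$ and $x^\theta$, for $0<\theta\le1$, are operator monotone and operator concave. The function $x\log x$ is operator convex. For a channel $\Phi$, an operator concave function $h$ and $Y>0$, one has $\Phi^*(h(Y))\le h(\Phi^*(Y))$.

**(F2)** For a state $\sigma^{BT}$ and $G>0$ on $BT$,

$$-S(T|B)_\sigma\ge\operatorname{Tr}\sigma\log G-\log\|\operatorname{Tr}_TG\|.$$

This follows from monotonicity of the relative entropy of $\sigma$ and $G$ under $\operatorname{Tr}_T$.

**(F3)** (Hoeffding's inequality) The average of $m$ independent variables, each with range of length at most $w$, exceeds its mean by $\gamma$ with probability at most $e^{-2m\gamma^2/w^2}$. The same holds for deviations below the mean. Also, for $0<\gamma\le1/2$, an $m$-element set has at most $e^{2m\gamma\log(1/\gamma)}$ subsets of size at most $\gamma m$.

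**(F4)** For $Y>0$, Hölder's inequality gives $F(\rho,\xi)^2\le\operatorname{Tr}[\rho Y]\operatorname{Tr}[\xi Y^{-1}]$.

**(F5)** (cf. [23]) Let $\Omega^{AT}$ be a state and $Y\ge0$ an operator on $BT$. Suppose that $\operatorname{Tr}Y\Phi(\Omega)\le w$ for all channels $\Phi:A\to B$. Then $\operatorname{Tr}Y^{\otimes m}\Lambda(\Omega^{\otimes m})\le w^m$ for all channels $\Lambda:A^m\to B^m$.

Indeed, the single-copy objective is the inner product of the Choi operator of $\Phi$ with some $\tilde Y\ge0$. Semidefinite duality gives an operator $Z$ on $A$ with $\tilde Y\le\mathbb 1_B\otimes Z$ and $\operatorname{Tr}Z\le w$. Then $\tilde Y^{\otimes m}\le\mathbb 1\otimes Z^{\otimes m}$, which proves the bound.
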